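\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\leq_{\mathrm{conv}}}

\title{The largest increments of degenerate $U$-statistics of i.i.d. data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We bound the largest increment, over windows of length $m$, of a degenerate $U$-statistic of order $r\geq2$ of $N$ i.i.d. observations, when the kernel has a moment of order larger than two. Under a regularity condition on the tail, a single kernel attains the bound up to constants for every $m$. For bounded kernels the worst order in probability is $N^{(r-1)/2}\big(\sqrt{m\ln(eN/m)}+(\ln N)^{(r-1)/2}\big)$. Two thresholds follow for bounded symmetric degenerate kernels of order $r\geq3$. A Cs\"org\H{o}--R\'ev\'esz law in distribution, for windows $m=o(N)$, holds for all of them if and only if $m/(\ln N)^{r-2}\to\infty$. The invariance principle for the H\"older modulus $t^{1/2}\ln^\beta(b/t)$, $\beta>1/2$, holds for all of them if and only if $\beta>(r-1)/2$. Both statements have versions for unbounded kernels.
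\end{abstract}
\maketitle

\section{Inequalities for the largest increment of a $U$-statistic}

\subsection{Aim of the paper}

Fix an integer $r\geq 2$ and an i.i.d. sequence $(X_k)_{k\geq1}$ with law $\mu$ on a measurable space $(S,\mathcal S)$. A kernel of order $r$ is a function $h\in\mathbb L^2(\mu^{\otimes r})$, and
\[
U_n(h):=\sum_{1\leq i_1<\dots<i_r\leq n}h(X_{i_1},\dots,X_{i_r}),\qquad n\geq0 .
\]
We call $h$ \emph{degenerate} if its integral in any one variable vanishes almost everywhere. Symmetry is assumed only where it is stated. We study
\begin{equation}\label{eq:Delta}
\Delta_{N,m}(h):=N^{-(r-1)/2}\max_{\substack{0\leq n_1<n_2\leq N\\ n_2-n_1\leq m}}|U_{n_2}(h)-U_{n_1}(h)|,\qquad 1\leq m\leq N.
\end{equation}

For partial sums, this is the subject of the laws of Erd\H{o}s and R\'enyi \cite{ER} and of Cs\"org\H{o} and R\'ev\'esz \cite{CR}; stretched exponential tails are treated in \cite{LS}. For degenerate $U$-statistics, the closest result is Proposition~1.15 of Giraudo \cite{G19}, which concerns one increment. When $|h|\leq1$, it gives
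\begin{equation}\label{eq:one}
\PP\big\{|U_{n_2}(h)-U_{n_1}(h)|>x\sqrt{n_2-n_1}\,n_2^{(r-1)/2}\big\}\leq C\exp(-cx^{2/r}).
\end{equation}
A union bound then yields $\Delta_{N,m}(h)=O_\PP(\sqrt m(\ln N)^{r/2})$. The same power of the logarithm restricts the H\"older moduli allowed in Theorem~1.16 of \cite{G19}.

The exponent $2/r$ in \eqref{eq:one} is optimal, but these consequences are not, and we determine how far they can be improved. Roughly speaking, the worst kernel produces increments as large as those of a random walk with steps $\pm Y|Z|^{r-1}$. Here $Y$ has the law of $|h(X_1,\dots,X_r)|$ and, throughout the paper, $Z$ is a standard normal variable independent of everything else.

We put $L(t):=1+\ln t$. For a random variable $\xi\geq0$, let
\[
q_\xi(t):=\inf\{x\geq0:\PP\{\xi>x\}\leq1/t\},\qquad t>0 .
\]
As in \cite{G19}, $\xi\conv\xi'$ means that $\E\varphi(\xi)\leq\E\varphi(\xi')$ for all convex non-decreasing $\varphi\colon\R_+\to\R_+$.

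\subsection{Statement of the upper bound}

\begin{Definition}
A non-decreasing function $Q\colon[1,\infty)\to(0,\infty)$ is admissible, with constants $A\geq1$ and $a\in(0,1/2)$, if $Q(st)\leq As^aQ(t)$ for all $s,t\geq1$. We then set, with $j$ ranging over integers,
\[
\psi_{N,m}(Q):=Q(1)\sqrt{mL(N/m)}+\max_{1\leq j\leq m\wedge L(N)}j\,Q(N^{1/j}).
\]
\end{Definition}

\begin{Theorem}\label{thm:upper}
Let $h$ be a degenerate kernel of order $r\geq2$ and let $Q$ be an admissible function such that
\begin{equation}\label{eq:hyp}
\PP\big\{|h(X_1,\dots,X_r)|\,|Z|^{r-1}>Q(t)\big\}\leq1/t,\qquad t\geq1 .
\end{equation}
There is a constant $C$, depending only on $r$, $A$ and $a$, such that for all $N\geq r$,
\[
\Big\|\max_{1\leq m\leq N}\frac{\Delta_{N,m}(h)}{\psi_{N,m}(Q)}\Big\|_2\leq C .
\]
\end{Theorem}

\begin{Remark}
Condition \eqref{eq:hyp} holds for some admissible $Q$ if and only if $h\in\mathbb L^p$ for some $p>2$. The first term of $\psi_{N,m}(Q)$ is the Brownian one, whatever the order $r$. The second corresponds to $j$ consecutive steps, each of a size which has probability $N^{-1/j}$.
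\end{Remark}

\begin{Remark}\label{rem:product}
Take $h(x_1,\dots,x_r)=x_1\cdots x_r$ and symmetric signs as data. If $m\to\infty$ and $m=o(N)$, then $(U_N-U_{N-m})/(\sqrt mN^{(r-1)/2})$ converges in law to a normal variable times an independent polynomial of degree $r-1$ in $Z$. This is why the exponent in \eqref{eq:one} cannot be improved. Yet for this kernel $\max_m\Delta_{N,m}/\sqrt{mL(N/m)}=O_\PP(1)$. Indeed, the normalized steps are signs times predictable factors whose maximum is $O_\PP(1)$, so Lemma~\ref{lem:mart} below applies, after stopping, with a constant $Q$.
\end{Remark}

\subsection{Statement of the lower bound}

Let $Y\geq0$ satisfy $0<\E Y^2<\infty$. We take observations $X_k=(V_k,Y_k,(\eta_k(\ell))_{\ell\geq0})$ with independent components: $V_k$ is uniform on $(0,1]$, the mark $Y_k$ has the law of $Y$, and the $\eta_k(\ell)$ are symmetric signs. The \emph{label} of $X_k$ is $J_k:=\lfloor1/V_k\rfloor$, so that $\PP\{J_k=\ell\}=1/(\ell(\ell+1))$ for $\ell\geq1$.

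Consider $r$ points $x_k=(v_k,y_k,\eta_k)$. Let $\ell^*$ be their largest label if only one of them carries it, and let $\ell^*=0$ otherwise. Let $y^*$ be the mark of the point with the smallest $v_k$ (the largest such mark in case of a tie). Define
\begin{equation}\label{eq:kernel}
h_Y(x_1,\dots,x_r):=y^*\,\eta_1(\ell^*)\cdots\eta_r(\ell^*).
\end{equation}
This kernel is symmetric and $|h_Y(X_1,\dots,X_r)|$ has the law of $Y$. It is degenerate, because reversing the signs of one argument changes its sign. It depends on neither $N$ nor $m$.

\begin{Theorem}\label{thm:lower}
Let $r\geq2$, let $Y$ be as above and let $q:=q_{Y|Z|^{r-1}}$. For each $\eps>0$ there is $c>0$ such that, for all large $N$ and all $1\leq m\leq N$,
\begin{equation}\label{eq:lower}
\PP\Big\{\Delta_{N,m}(h_Y)\geq c\sqrt{mL(N/m)}+c\max_{1\leq j\leq m\wedge L(N)}j\,q(cN^{1/j})\Big\}\geq1-\eps .
\end{equation}
This remains true if only windows with $n_1\geq\lfloor N/2\rfloor$ are used in \eqref{eq:Delta}. If $1+q$ lies between two constant multiples of an admissible function $Q$, the threshold in \eqref{eq:lower} can be replaced by $c\,\psi_{N,m}(Q)$.
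\end{Theorem}

In the last case the two theorems match at every window length. Let us make this explicit for exponential tails. For $0<\gamma<\infty$, let $\mathcal K_{r,\gamma}$ be the class of symmetric degenerate kernels of order $r$, on any probability space, such that $\exp(s|h|^\gamma)$ is integrable for some $s>0$. Let $\mathcal K_{r,\infty}$ be the class of the bounded ones, and put
\[
\tau:=\frac{r-1}2+\frac1\gamma .
\]

\begin{Corollary}\label{cor:exp}
Let $r\geq2$, $0<\gamma\leq\infty$ and
\[
\phi_{N,m}:=\sqrt{mL(N/m)}+L(N)^\tau\,(m\wedge L(N))^{(1-\tau)_+}.
\]
Every $h\in\mathcal K_{r,\gamma}$ satisfies $\max_{m\leq N}\Delta_{N,m}(h)/\phi_{N,m}=O_\PP(1)$ as $N\to\infty$. There is $h\in\mathcal K_{r,\gamma}$ such that $\phi_{N,m_N}/\Delta_{N,m_N}(h)=O_\PP(1)$ for every sequence $1\leq m_N\leq N$. For $\gamma=\infty$, this kernel takes the values $\pm1$ and $\phi_{N,m}$ is of order $\sqrt{mL(N/m)}+L(N)^{(r-1)/2}$.
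\end{Corollary}

\subsection{Application to the Cs\"org\H{o}--R\'ev\'esz law}

Let $W$ be a Gaussian white noise on $S\times[0,1]$ with intensity $\mu(ds)\,du$. For a symmetric degenerate kernel $g$ of order $k\geq1$, consider the iterated It\^o integral
\[
I_k(g)(t):=\int_{0<u_1<\dots<u_k<t}\int_{S^k}g(s_1,\dots,s_k)\,W(ds_1,du_1)\cdots W(ds_k,du_k).
\]
By \cite{MT}, $N^{-k/2}U_{\lfloor N\cdot\rfloor}(g)$ converges in law to $I_k(g)$ in $D[0,1]$. If $h$ is symmetric and degenerate of order $r$, then $t\mapsto\big(I_{r-1}(h(\cdot,s))(t)\big)_{s\in S}$ is a continuous $\mathbb L^2(\mu)$-valued martingale. Put
\[
\Sigma(h):=\sup_{0\leq t\leq1}\Big(\int_SI_{r-1}(h(\cdot,s))(t)^2\,\mu(ds)\Big)^{1/2}.
\]
Doob's inequality gives $\|\Sigma(h)\|_2\leq2\|h\|_2$.

\begin{Theorem}\label{thm:CR}
Let $r\geq2$ and let $m=m_N\geq1$ satisfy $m/N\to0$.
\begin{enumerate}
\item Let $h$ be symmetric and degenerate. Suppose that \eqref{eq:hyp} holds with an admissible $Q$ such that $\max_{1\leq j\leq L(N)}jQ(N^{1/j})=o\big(\sqrt{m\ln(N/m)}\big)$. Then
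\begin{equation}\label{eq:CR}
\frac{\Delta_{N,m}(h)}{\sqrt{2m\ln(N/m)}}\to\Sigma(h)\quad\text{in distribution.}
\end{equation}
\item Suppose that $\tau\geq1$, which is automatic for $r\geq3$. Then \eqref{eq:CR} holds for all $h\in\mathcal K_{r,\gamma}$ if and only if $m/(\ln N)^{r-2+2/\gamma}\to\infty$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
For a random walk with bounded steps the critical window has length $\ln N$ \cite{ER,CR}. For steps with tail $\exp(-x^\gamma)$, $\gamma<1$, it has length $(\ln N)^{2/\gamma-1}$ \cite{LS}. Thus, from order four on, a bounded kernel can need longer windows than any bounded random walk.
\end{Remark}

\subsection{Application to the invariance principle in H\"older spaces}\label{sec:holder}

Let $\mathcal R$ be the set of continuous increasing $\rho\colon[0,1]\to\R_+$ which vary regularly at $0$ with an index $\alpha\in(0,1/2]$ and satisfy
\[
\omega(t):=\frac{\sqrt t\,\rho(1/t)}{\sqrt{L(t)}}\to\infty\qquad(t\to\infty).
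\]
The space $\mathcal H^o_\rho$ consists of the continuous $x\colon[0,1]\to\R$ such that $|x(t)-x(s)|/\rho(t-s)\to0$ uniformly as $t-s\downarrow0$. It is a separable Banach space for the norm $|x(0)|+\sup_{s<t}|x(t)-x(s)|/\rho(t-s)$. We set
\[
\theta(t):=\sqrt{L(t)}\,\inf_{s\geq t}\omega(s).
\]
If $\omega$ is eventually non-decreasing, then $\theta(t)=\sqrt t\rho(1/t)$ for large $t$.

A symmetric kernel $h$ has \emph{rank} $i$ (it is degenerated of order $i-1$, in the terminology of \cite{G19}) if its Hoeffding decomposition reads
\[
h(x_1,\dots,x_r)=\sum_{k=i}^r\sum_{|I|=k}h_k(x_I),
\]
with $h_k$ symmetric and degenerate and $h_i\neq0$. Let $\sigma_N(h)$ be the polygonal line through the points $(n/N,\,N^{i/2-r}U_n(h))$, $0\leq n\leq N$. By \cite{MT}, its finite-dimensional distributions converge to those of $t^{r-i}I_i(h_i)(t)/(r-i)!$.

\begin{Theorem}\label{thm:holder}
Let $2\leq i\leq r$, $\rho\in\mathcal R$, and let $Y\geq0$ satisfy $0<\E Y^2<\infty$. The following are equivalent.
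\begin{enumerate}
\item For all $\eps>0$, $\ t\,\PP\{Y|Z|^{i-1}>\eps\theta(t)\}\to0$ as $t\to\infty$.
\item For every i.i.d. sequence and every symmetric kernel $h$ of order $r$ and rank $i$ with $h(X_1,\dots,X_r)^2\conv Y^2$, the sequence $(\sigma_N(h))$ converges in distribution in $\mathcal H_\rho^o$.
\end{enumerate}
If (1) fails and $i=r$, then $(\sigma_N(h_Y))$ is not tight in $\mathcal H^o_\rho$.
\end{Theorem}

\begin{Corollary}\label{cor:log}
Let $\rho(t)=t^{1/2}\ln^\beta(b/t)$, with $\beta>1/2$ and $b\geq e^{2\beta}$. The conditions of Theorem~\ref{thm:holder} hold if and only if
\begin{equation}\label{eq:log}
\beta>\frac{i-1}2\qquad\text{and}\qquad\E\exp\big(sY^{1/(\beta-(i-1)/2)}\big)<\infty\ \text{ for all }s>0 .
\end{equation}
\end{Corollary}

\begin{Remark}
We compare these statements with earlier work.
\begin{itemize}
\item Theorem~1.16 of \cite{G19} assumes \eqref{eq:log} with $r/2$ in place of $(i-1)/2$. Corollary~\ref{cor:log} shows that $r/2$ can be lowered to $(i-1)/2$ and no further.
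\item For $\rho(t)=t^\alpha$, $\alpha<1/2$, condition (1) is equivalent to $y^{1/(1/2-\alpha)}\PP\{Y>y\}\to0$. Its sufficiency in this case is Theorem~2.3 of \cite{G24}; see \cite{G26} for mixing data. The Gaussian factor has no effect at this scale.
\item When $\theta(t)=\sqrt t\rho(1/t)$, (1) is the condition of Ra\v{c}kauskas and Suquet \cite{RS} for a random walk with steps $\pm Y|Z|^{i-1}$.
\item The criterion of K\"ohne and Mies \cite[Theorem~2.2]{KM} reaches all of $\mathcal R$ for sub-Gaussian walks. It uses tails of single increments, so together with \eqref{eq:one} it leads again to $\beta>r/2$.
\end{itemize}
\end{Remark}

\begin{Remark}
The limit process lies in $\mathcal H^o_\rho$ for every $\rho\in\mathcal R$. Indeed, $I_i(h_i)$ is a continuous martingale whose bracket has density at most $\Sigma(h_i)^2$, and L\'evy's modulus applies after a time change. For $r\geq3$ and $1/2<\beta\leq(r-1)/2$, the $\pm1$-valued kernel \eqref{eq:kernel} with $Y=1$ therefore violates the invariance principle in a space which contains its limit. The kernel of Remark~\ref{rem:product} has the same law and satisfies it. Hence, for these moduli, no condition on the law of $h(X_1,\dots,X_r)$ is necessary and sufficient for an individual kernel.
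\end{Remark}

\section{Proofs}

We write $d=r-1$, $\F_k=\sigma(X_1,\dots,X_k)$ and $D_k=N^{-d/2}(U_k(h)-U_{k-1}(h))$. The positive constants $c,C$ may change from line to line and never depend on $N$ or $m$. Since $L(N)\leq2\sqrt N$, we have $L(N)\leq4L(N/u)$ for $1\leq u\leq L(N)$. As $u\mapsto uL(N/u)$ increases on $[1,N]$, it follows that
\begin{equation}\label{eq:elem}
(m\wedge L(N))\,L(N)\leq4mL(N/m).
\end{equation}
We shall also use the elementary bounds
\begin{equation}\label{eq:prod}
q_{\xi\xi'}(t)\leq q_\xi(2t)\,q_{\xi'}(2t),\qquad \PP\{|Z|\geq z\}\leq e^{-z^2/2}\quad(z\geq0).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

The argument has three steps.
\begin{enumerate}
\item Fixing the last argument of $h$ leaves a degenerate kernel of order $d$. We compare its $U$-statistic with a multiple of $Z^d$.
\item We bound the increments of a martingale whose \emph{conditional} tails are under control.
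\item Convex functionals of the conditional law of $D_k$ form submartingales. Thus a single event controls the conditional tails of all $N$ steps. This is the gain over a union bound.
\end{enumerate}
Fix $p\in(2,1/a)$, depending only on $a$, and $\kappa:=a+1/2\in(2a,1)$.

\subsubsection{Comparison with a power of a normal variable}

The use of convex ordering comes from \cite{G19}. For bounded kernels, sharper comparisons with $Z^d$ are due to Major \cite{Ma}.

\begin{Lemma}\label{lem:conv}
Let $Q$ be admissible and $q_\xi\leq Q$ on $[1,\infty)$. Then $\E(\xi^p-Q(t)^p)_+\leq CQ(t)^p/t$ for $t\geq1$. If $\zeta\geq0$ and $\zeta^2\conv\xi^2$, then $q_\zeta\leq CQ$.
\end{Lemma}

\begin{proof}
The expectation is at most $\int_t^\infty Q(s)^ps^{-2}ds\leq A^pQ(t)^p/((1-ap)t)$. The same computation holds with $2$ in place of $p$, so $\E(\zeta^2-Q(t)^2)_+\leq C_0Q(t)^2/t$ for some $C_0$. By Markov's inequality, $\PP\{\zeta^2>(1+C_0)Q(t)^2\}\leq1/t$.
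\end{proof}

\begin{Lemma}\label{lem:gauss}
Let $y\geq0$ and $\Phi(u)=(|u|^p-y^p)_+$. There is $K=K(d)$ such that, for each degenerate $g\in\mathbb L^p$ of order $d$ and each $N$,
\[
\E\Phi\big(N^{-d/2}U_N(g)/K\big)\leq K\,\E\Phi\big(g(X_1,\dots,X_d)Z^d\big).
\]
\end{Lemma}

\begin{proof}
We use the decoupling inequality \cite[Theorem~3.1.1]{dG}, in the direction which needs no symmetry. It bounds the expectation of an even convex function of $U_N(g)$ by that of a constant $C(d)$ times the same sum, with the $d$ arguments read from independent copies $(X^1_k),\dots,(X^d_k)$ of the data. By degeneracy we can then symmetrize in each copy, at the cost of a factor $2$ each time. It therefore suffices to bound $\E\Phi(R/e)$, where
\[
R=N^{-d/2}\sum_{i_1<\dots<i_d\leq N}\epsilon^1_{i_1}\cdots\epsilon^d_{i_d}\,g(X^1_{i_1},\dots,X^d_{i_d})
\]
and the $\epsilon^l_k$ are independent symmetric signs.

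Given the data, $R$ has variance $V^2=N^{-d}\sum g(X^1_{i_1},\dots,X^d_{i_d})^2$. By Bonami's inequality \cite[Section~3.2]{dG}, its conditional $\mathbb L^s$ norm is at most $s^{d/2}V$ for $s\geq2$. Markov's inequality with $s=z^2$ shows that, conditionally and for all $z\geq0$,
\[
\PP\{|R|>eVz^d\}\leq e^{2-z^2}\leq C\,\PP\{|Z|>z\}.
\]
Hence $\E\Phi(R/e)\leq C\,\E\Phi(VZ^d)$. Finally, $\Phi(u)$ is a convex non-decreasing function of $u^2$, and $V^2$ is at most an average of variables distributed as $g(X_1,\dots,X_d)^2$. Jensen's inequality concludes.
\end{proof}

\subsubsection{A martingale inequality}

\begin{Lemma}\label{lem:mart}
Let $Q$ be admissible. Let $(\xi_k)_{k\leq N}$ be martingale differences such that $\PP\{|\xi_k|>Q(e^l)\mid\F_{k-1}\}\leq e^{-\kappa l}$ for all $k$ and all integers $l\geq1$. Let $T_m$ be the largest absolute value of a sum of at most $m$ consecutive $\xi_k$. Then, with $c$ and $C$ depending only on $A$ and $a$,
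\[
\PP\Big\{\max_k|\xi_k|\leq Q(N),\ \max_{m\leq N}\frac{T_m}{\psi_{N,m}(Q)}>u\Big\}\leq Ce^{-cu},\qquad u>0 .
\]
\end{Lemma}

\begin{proof}
Fix $m$ and put $\Lambda=L(N/m)$, $\psi=\psi_{N,m}(Q)$, $\nu=(\kappa-2a)/4$ and $\lambda=\nu\Lambda/\psi$. For $1\leq s\leq N$, the integer $j=m\wedge\lfloor L(N)/L(s)\rfloor$ satisfies $1\leq j\leq m\wedge L(N)$ and $s\leq N^{1/j}$. Thus $Q(s)\leq\psi/j\leq\psi\,(1/m+2L(s)/L(N))$, and since $\Lambda\leq L(N)$,
\begin{equation}\label{eq:lambda}
\lambda Q(s)\leq\nu\Lambda/m+2\nu L(s).
\end{equation}

Let $\bar\xi_k=\xi_k\wedge Q(N)$, whose conditional mean is non-positive. We use $e^y\leq1+y+y^2e^{y_+}$ and split according to the events $\{|\xi_k|\leq Q(e)\}$ and $\{Q(e^l)<|\xi_k|\leq Q(e^{l+1})\}$, $l\geq1$. By \eqref{eq:lambda} with $s=e^{l+1}\wedge N$,
\[
\E[e^{\lambda\bar\xi_k}\mid\F_{k-1}]\leq1+\lambda^2e^{\nu\Lambda/m}\sum_{l\geq0}Q(e^{l+1})^2e^{2\nu(l+2)-\kappa l}\leq e^{C\Lambda/m}.
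\]
For the last bound, the series is at most $CQ(1)^2$ because $2a+2\nu<\kappa$, and $\lambda^2Q(1)^2\leq\Lambda/m$.

By the maximal inequality for non-negative supermartingales, the partial sums of the $\bar\xi_k$ along a block of length at most $2m$ exceed $u\psi$ with probability at most $e^{-(\nu u-C)\Lambda}$. The same argument applies to $-\xi_k$. Every window of length at most $m$ lies in one of the $\lceil N/m\rceil\leq e^\Lambda$ blocks $(vm,(v+2)m\wedge N]$. Therefore
\[
\PP\{\max_k|\xi_k|\leq Q(N),\ T_m>2u\psi\}\leq2e^{-(\nu u-C)L(N/m)}.
\]
For large $u$, the sum of these bounds over the distinct values $m=2^v\wedge N$ is at most $Ce^{-cu}$. The other values of $m$ are covered because $T_m$ increases with $m$ and $\psi_{N,m'}\leq2\psi_{N,m}$ for $m\leq m'\leq2m$; to see the latter, replace $j$ by $\lceil j/2\rceil$.
\end{proof}

\subsubsection{Control of the conditional tails}

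Write $D_k=G_{k-1}(X_k)$, where $G_k(s)=N^{-d/2}U_k(h(\cdot,s))$. For almost every $s$, the kernel $h(\cdot,s)$ is degenerate of order $d$, so $(G_k(s))_k$ is a martingale. Hence, for $t\geq1$,
\[
M_k(t):=\int_S\big(|G_k(s)/K|^p-Q(t)^p\big)_+\,\mu(ds)
\]
is a non-negative submartingale. By Lemmas~\ref{lem:gauss} and~\ref{lem:conv}, $\E M_N(t)\leq CQ(t)^p/t$. Moreover, for $x\geq2K$,
\begin{equation}\label{eq:cond}
\PP\{|D_k|>xQ(t)\mid\F_{k-1}\}\leq\frac{CM_{k-1}(t)}{x^pQ(t)^p}.
\end{equation}

Let $B_k\in\F_{k-1}$ be the event that $\PP\{|D_k|>xQ(e^l)\mid\F_{k-1}\}\leq e^{-\kappa l}$ for all $l\geq1$. By \eqref{eq:cond} and Doob's inequality,
\[
\PP\Big(\bigcup_{k\leq N}B_k^c\Big)\leq Cx^{-p}\sum_{l\geq1}e^{-(1-\kappa)l}\leq Cx^{-p}.
\]
Taking $t=N$ in \eqref{eq:cond} also gives $\PP\{\max_k|D_k|>xQ(N)\}\leq Cx^{-p}$. Lemma~\ref{lem:mart}, applied to $\xi_k=\mathbf 1_{B_k}D_k/x$, now yields
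\[
\PP\Big\{\max_m\frac{\Delta_{N,m}(h)}{\psi_{N,m}(Q)}>xu\Big\}\leq Cx^{-p}+Ce^{-cu}.
\]
Choose $u=(p/c)\ln x$. Since $p>2$, integrating this tail proves Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Each label has its own random walk, and among $M$ labels one walk stays above $c\sqrt{N\ln M}$ during the whole second half of the sample. An observation carrying that label produces a step of order $(\ln M)^{d/2}$ times its mark. We first make this precise, and then place such steps next to each other. Here $h=h_Y$ and $N_0=\lfloor N/2\rfloor$. Note that $D_k$ is conditionally symmetric given $\F_{k-1}$.

\subsubsection{The conditional law of a step}

\begin{Lemma}\label{lem:step}
For each $\eps>0$ there is $c_0\in(0,1/2]$ such that, for all large $N$ and all $1\leq t\leq N$, with probability at least $1-\eps$ the inequality
\begin{equation}\label{eq:step}
\PP\{D_k\geq c_0q(t)\mid\F_{k-1}\}\geq c_0/t
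\end{equation}
holds for all $N_0<k\leq N$.
\end{Lemma}

\begin{proof}
For $\ell\geq2$, let $\zeta_n^\ell=\eta_n(\ell)\mathbf 1\{J_n<\ell\}$. Let $E_k^\ell$ be the elementary symmetric polynomial of degree $d$ in $\zeta^\ell_1,\dots,\zeta^\ell_k$. Given $\F_{k-1}$, $V_k$ and $Y_k$, the difference $U_k-U_{k-1}$ is a linear combination of the signs $\eta_k(\cdot)$. If $J_k=\ell$, a tuple containing $X_k$ has $\ell^*=\ell$ exactly when its other labels are smaller than $\ell$, and then $y^*=Y_k$. So the coefficient of $\eta_k(\ell)$ is $Y_kE^\ell_{k-1}$. The remaining terms have a symmetric sum, independent of $\eta_k(\ell)$. Consequently, for $y>0$ and on $\{E_{k-1}^\ell\geq0\}$,
\begin{equation}\label{eq:coef}
\PP\{U_k-U_{k-1}\geq yE^\ell_{k-1}\mid\F_{k-1}\}\geq\frac{\PP\{Y\geq y\}}{4\ell(\ell+1)}.
\end{equation}

Let $z\geq\sqrt{2\,d!}$. Call $\ell$ \emph{good} if $\sum_{n\leq k}\zeta_n^\ell\geq z\sqrt N$ for all $N_0\leq k\leq N$. With $p_l=\sum_{n\leq k}(\zeta^\ell_n)^l$, Newton's formula expresses $d!E_k^\ell$ as a signed sum, over the permutations of $d$ elements, of products of the $p_l$ indexed by the cycle lengths. The identity contributes $p_1^d$. Since $|p_l|\leq N^{l/2}$ for $l\geq2$, each other term is at most $p_1^d/z^2$ in absolute value when $\ell$ is good. Thus a good label satisfies
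\begin{equation}\label{eq:good}
E_k^\ell\geq(z\sqrt N)^d/(2\,d!),\qquad N_0\leq k\leq N.
\end{equation}

With probability tending to $1$, at least $N/8$ of $J_1,\dots,J_{N_0}$ equal $1$. Condition on a sequence of labels with this property. The events $\{\ell\text{ is good}\}$ are then independent. By the de Moivre--Laplace theorem for moderate deviations, $\sum_{n\leq N_0}\zeta_n^\ell\geq(z+2)\sqrt N$ with probability at least $e^{-Cz^2}$, for $z\leq N^{1/7}$ and $N$ large. By Kolmogorov's inequality, the walk afterwards moves by at most $2\sqrt N$ with probability at least $3/4$. So each label is good with probability at least $e^{-C_1z^2}$, for an absolute constant $C_1$.

Take $z^2=\ln M/(2C_1)$. The conditional probability that no label in $[2,M]$ is good is then at most $\exp(-(M-1)/\sqrt M)$. Fix an integer $M_0$ such that, for $M\geq M_0$, this is at most $\eps/2$ and $z^2\geq2\,d!$.

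It remains to choose $M$. If $q(t)=0$, then \eqref{eq:step} follows from symmetry. Otherwise let $x=q(t)/2$. Splitting according to $v-1\leq Z^2<v$ gives
\[
\frac1t<\PP\{Y|Z|^d>x\}\leq\sum_{v\geq1}e^{-(v-1)/2}\,\PP\{Y\geq xv^{-d/2}\}.
\]
Hence some $v\geq1$ satisfies $\PP\{Y\geq xv^{-d/2}\}\geq ce^{v/4}/t$, with $c$ absolute. Put $M=M_0\lceil e^{v/8}\rceil$. Since $e^{v/4}\leq N/c$, we have $z=O(\sqrt{\ln N})$ uniformly in $t$. So for large $N$ there is a good label in $[2,M]$ with probability at least $1-\eps$. As $z^2\geq v/(16C_1)$ and $M(M+1)\leq8M_0^2e^{v/4}$, inequalities \eqref{eq:coef} and \eqref{eq:good} with $y=xv^{-d/2}$ give \eqref{eq:step}.
\end{proof}

\subsubsection{From steps to windows}

For an adapted sequence $(\xi_k)_{N_0<k\leq N}$, consider the property
\begin{equation}\label{eq:rise}
\PP\Big\{\max_{1\leq l\leq n}(\xi_{k+1}+\dots+\xi_{k+l})\geq b\ \Big|\ \F_k\Big\}\geq\pi\qquad\text{for all }N_0\leq k\leq N-n .
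\end{equation}

\begin{Lemma}\label{lem:runs}
\begin{enumerate}
\item Suppose that \eqref{eq:rise} holds and that $j\geq1$ is an integer with $jn\leq N/2$. With probability at least $1-\exp(-\pi^jN/(4jn))$, some sum of at most $jn$ consecutive $\xi_k$ is at least $jb$.
\item Suppose that the $\xi_k$ are conditionally symmetric and $\PP\{|\xi_k|\geq\delta\mid\F_{k-1}\}\geq\delta$, where $0<\delta\leq1/8$. Then \eqref{eq:rise} holds for every $n$, with $b=(\delta^3n/8)^{1/2}$ and $\pi=\delta/2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(1) Restart each time a rise of $b$ is completed. In a block of length $jn$, a rise of $jb$ then occurs with conditional probability at least $\pi^j$, whatever the past. The interval $(N_0,N]$ contains at least $N/(4jn)$ disjoint blocks of this length.

(2) If $b<\delta$, the first step suffices. Suppose that $b\geq\delta$. Define $f(x)=((x+b)_+/(4b))^2$ for $x<b$ and $f(x)=1$ for $x\geq b$. For $|x|<b$ and $u\geq0$, distinguishing $x+u\geq b$ from $x+u<b$ gives
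\[
f(x+u)+f(x-u)-2f(x)\geq\min\{1/2,\ u^2/(16b^2)\}.
\]
Let $S_l=\xi_{k+1}+\dots+\xi_{k+l}$ and let $T$ be its exit time from $(-b,b)$. Before $T$, each step raises the conditional mean of $f(S_l)$ by at least $\delta^3/(32b^2)=1/(4n)$. Since $f(0)=1/16$ and $f\leq1/4$ on $(-b,b)$, we get, conditionally on $\F_k$,
\[
\frac1{16}+\frac14\PP\{T>n\}\leq\E f(S_{T\wedge n})\leq\PP\{T\leq n,\ S_T\geq b\}+\frac14\PP\{T>n\}.
\]
Thus $\PP\{T\leq n,\ S_T\geq b\}\geq1/16\geq\delta/2$.
\end{proof}

\subsubsection{End of the proof}

Note that \eqref{eq:step}, for a given $k$, defines an event in $\F_{k-1}$. All windows below lie in $[N_0,N]$.

\emph{Runs of large steps.} Fix $B\geq2$ with $e^{-B/4}\leq\eps$ and put $c_1=c_0/B$. Let $j\leq m\wedge L(N)$ and $t=c_1N^{1/j}$. We claim that
\begin{equation}\label{eq:jumps}
\PP\{\Delta_{N,m}\geq c_0\,j\,q(c_1N^{1/j})\}\geq1-2\eps .
\end{equation}
This is trivial if $t\leq1$, since then $q(t)=0$. Otherwise let $\xi_k=D_k$ when \eqref{eq:step} holds at $k$, and $\xi_k=c_0q(t)$ when it does not. By Lemma~\ref{lem:step}, the two sequences coincide with probability at least $1-\eps$. Property \eqref{eq:rise} holds with $n=1$, $b=c_0q(t)$ and $\pi=BN^{-1/j}$. Since $\pi^jN/(4j)=B^j/(4j)\geq B/4$, Lemma~\ref{lem:runs}(1) gives \eqref{eq:jumps}.

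\emph{The Brownian term.} Fix $t_0$ with $q(t_0)>0$, and put $\delta=\min\{c_0q(t_0),c_0/t_0,1/8\}$ and $\pi=\delta/2$. Now let $\xi_k=D_k$ when \eqref{eq:step} holds at $k$ with $t=t_0$, and $\xi_k=\delta\eta_k(0)$ otherwise. Let $B'$ be a large constant and suppose first that $m\leq N/B'$. Put
\[
j=m\wedge\Big\lfloor\frac{\ln(N/m)}{2\ln(1/\pi)}\Big\rfloor\geq1,\qquad n=\lfloor m/j\rfloor .
\]
Then $\pi^jN/(4jn)\geq\sqrt{B'}/4$ and $j\sqrt n\geq\sqrt{jm/2}$. The two parts of Lemma~\ref{lem:runs} give
\begin{equation}\label{eq:brown}
\PP\big\{\Delta_{N,m}\geq c\min\{m,\sqrt{mL(N/m)}\}\big\}\geq1-2\eps .
\end{equation}
For $m>N/B'$, \eqref{eq:brown} follows from the case $\lfloor N/B'\rfloor$, because $mL(N/m)\leq N$.

If $m\geq L(N/m)$, this is the required term. If $m<L(N/m)$, combine \eqref{eq:brown} with \eqref{eq:jumps} for $j=m$. Since $d\geq1$ and $\PP\{Y>0\}>0$, we have $1+q(c_1s)\geq c\sqrt{L(s)}$ for all $s\geq1$. So, with probability at least $1-4\eps$,
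\[
\Delta_{N,m}\geq cm\sqrt{L(N^{1/m})}\geq c\sqrt{mL(N/m)}.
\]
Together with \eqref{eq:jumps} for the best $j$, this proves \eqref{eq:lower} with $6\eps$ in place of $\eps$.

Finally, if $1+q$ is comparable with an admissible $Q$, then $Q(s)\leq C(1+q(c_1s))$ for $s\geq1$. The last assertion follows, since $m\wedge L(N)\leq2\sqrt{mL(N/m)}$ by \eqref{eq:elem}. \qed

\subsection{Proof of Corollary~\ref{cor:exp}}

By \eqref{eq:prod}, each $h\in\mathcal K_{r,\gamma}$ satisfies \eqref{eq:hyp} with $Q=CL^\tau$. This function is admissible because $L(st)\leq L(s)L(t)$. For $1\leq j\leq L(N)$ we have $L(N)/j\leq L(N^{1/j})\leq2L(N)/j$, so $\psi_{N,m}(Q)$ is comparable with $\phi_{N,m}$. Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, take $\PP\{Y>y\}=\exp(-y^\gamma)$, or $Y=1$ if $\gamma=\infty$. By independence of $Y$ and $Z$, $1+q\geq cL^\tau$, and Theorem~\ref{thm:lower} applies. The form of $\phi_{N,m}$ for $\gamma=\infty$ is immediate if $r\geq3$, and follows from \eqref{eq:elem} if $r=2$. \qed

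\subsection{Proof of Theorem~\ref{thm:CR}}

Put $s_N=\sqrt{2m\ln(N/m)}$. Taking $j=\lfloor L(N)\rfloor$ in the assumption of (1) shows that $\ln N=o(s_N)$.

\subsubsection{Step kernels}

Suppose that $h$ is constant on the products of atoms of a finite partition of $S$. Let $f=(f_1,\dots,f_H)$ be an orthonormal basis of the centered functions which are constant on the atoms. Then $h(\cdot,s)=\sum_lg_lf_l(s)$, with $g_l$ symmetric and degenerate of order $d$, and
\[
D_k=\langle\Gamma_{k-1},f(X_k)\rangle,\qquad\Gamma_k:=\big(N^{-d/2}U_k(g_l)\big)_{l\leq H}.
\]
The coordinates of $\Gamma$ are linear combinations of iterated sums of the martingale $N^{-1/2}\sum_kf(X_k)$, which is bounded in $\mathbb L^2$. By Donsker's theorem and \cite[Theorem~2.2]{KP}, these sums converge jointly, as processes, to the corresponding iterated It\^o integrals. Thus $\Gamma_{\lfloor N\cdot\rfloor}$ has a continuous limit and $\max_{k\leq N}|\Gamma_k|\to\Sigma(h)$ in law. In particular,
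\begin{equation}\label{eq:stepjump}
\Delta_{N,1}(h)=O_\PP(1)\quad\text{for step kernels.}
\end{equation}

Fix an integer $R$ and put $k_v=\lfloor vN/R\rfloor$. For $w\in\R^H$, let $T_v(w)$ be the largest absolute increment of the random walk with steps $\langle w,f(X_k)\rangle$, over windows of length at most $m$ inside $[k_v,k_{v+1}]$. This walk can be coupled with $|w|$ times a Brownian motion up to an error $O_\PP(\ln N)$ \cite{KMT}. L\'evy's modulus of continuity \cite[Theorem~1.1.1]{CR} then gives $T_v(w)/s_N\to|w|$ in probability. Since $T_v$ is a seminorm on $\R^H$, the convergence is uniform on bounded sets, so we may substitute $w=\Gamma_{k_v}$.

Let $\widetilde D_k=\langle\Gamma_{k_v},f(X_k)\rangle$ for $k_v<k\leq k_{v+1}$. By Kolmogorov's inequality, windows which straddle some $k_v$ contribute $O_\PP(\sqrt m)=o_\PP(s_N)$. Hence the largest absolute sum of at most $m$ consecutive $\widetilde D_k$ equals $s_N(\max_{v<R}|\Gamma_{k_v}|+o_\PP(1))$.

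Let $\delta>0$. For $R$ large and then $N$ large, with probability at least $1-\delta$ we have $|\Gamma_k-\Gamma_{k_v}|\leq\delta$ for all $v<R$ and $k_v\leq k\leq k_{v+1}$. On this event, the $D_k-\widetilde D_k$ coincide with martingale differences bounded by $C\delta$. Apply Lemma~\ref{lem:mart} with $Q=C\delta$ and $u=\delta^{-1/2}$. Their sums over windows of length at most $m$ are bounded by $C\sqrt\delta\,s_N$, outside a further event of probability $Ce^{-c/\sqrt\delta}$. It follows that $\Delta_{N,m}(h)/s_N-\max_k|\Gamma_k|\to0$ in probability, which proves \eqref{eq:CR} for step kernels.

\subsubsection{General kernels}

Choose increasing finite partitions of $S$ whose $r$-fold products generate a $\sigma$-algebra making $h$ measurable. The corresponding conditional expectations $h^{(n)}$ are symmetric degenerate step kernels, and $h^{(n)}\to h$ in $\mathbb L^p$. By Jensen's inequality, $(h-h^{(n)})^2\conv4h^2$. This relation is preserved by multiplication by $Z^{2d}$. So, by Lemma~\ref{lem:conv} and Markov's inequality, $h-h^{(n)}$ satisfies \eqref{eq:hyp} with
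\[
Q_n(t)=\min\{CQ(t),\ \delta_nt^{1/p}\},\qquad\text{for some }\delta_n\downarrow0 .
\]
These functions are admissible with constants $A$ and $1/p$. Theorem~\ref{thm:upper} gives
\[
\limsup_{N\to\infty}\|\Delta_{N,m}(h-h^{(n)})\|_2/s_N\leq C\delta_n .
\]
Also $\|\Sigma(h-h^{(n)})\|_2\to0$. Since $\Delta_{N,m}$ and $\Sigma$ are seminorms in the kernel, (1) follows from the case of step kernels.

\subsubsection{The threshold}

Note that $r-2+2/\gamma=2\tau-1$. If $m/(\ln N)^{2\tau-1}\to\infty$, then $L(N)^\tau=o(s_N)$, as one sees by distinguishing $m\leq\sqrt N$ from $m>\sqrt N$. Since $\tau\geq1$, part (1) applies with $Q=CL^\tau$.

Otherwise $s_N\leq CL(N)^\tau$ along a subsequence. Let $h$ be the extremal kernel of Corollary~\ref{cor:exp}, so that $\PP\{\Delta_{N,1}(h)\geq cL(N)^\tau\}\geq3/4$ for large $N$. By \eqref{eq:stepjump}, there is $c'>0$, independent of $n$, such that
\[
\limsup_{N\to\infty}\PP\{\Delta_{N,m}(h-h^{(n)})\geq c's_N\}\geq3/4 .
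\]
For $n$ large, $\PP\{\Sigma(h-h^{(n)})\geq c'\}<3/4$. The kernel $h-h^{(n)}\in\mathcal K_{r,\gamma}$ then violates \eqref{eq:CR}. \qed

\subsection{Proof of the results of Subsection~\ref{sec:holder}}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
Let $q=q_{Y|Z|^{i-1}}$ and $\omega_*(t)=\inf_{s\geq t}\omega(s)$, and fix $a'\in(1/2-\alpha,1/2)$. Potter's bound \cite[Theorem~1.5.6]{BGT} gives $\omega(st)\leq Cs^{a'}\omega(t)$ for $s,t\geq1$. The same inequality follows for $\omega_*$, so $\theta$ is admissible.

Condition (1) is equivalent to $q=o(\theta)$. One direction is immediate. For the other, $q=o(\theta)$ gives $q(Bt)=o(\theta(t))$ for each $B\geq1$, so the upper limit in (1) is at most $1/B$.

By Hoeffding's decomposition,
\begin{equation}\label{eq:hoeff}
\sigma_N(h)(n/N)=\sum_{k=i}^rw_k(n)\,N^{i/2-k}U_n(h_k),\qquad w_k(n):=N^{k-r}\binom{(n-k)_+}{r-k}.
\end{equation}
The weights satisfy $0\leq w_k\leq1$ and $|w_k(n)-w_k(n-1)|\leq1/N$ for $n\leq N$.

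\emph{Sufficiency.} Assume that $q=o(\theta)$ and define
\[
\omega_1(t):=\sup_{s\geq1}\frac{q(s)}{\sqrt{L(s)}}\min\{1,(t/s)^{a'}\}.
\]
We have $\omega_*(s)\min\{1,(t/s)^{a'}\}\leq C\omega_*(t)$ and $\omega_*\to\infty$, so $\omega_1$ is finite and $\omega_1=o(\omega_*)$. Moreover $\omega_1$ is positive and non-decreasing, and $\omega_1(st)\leq s^{a'}\omega_1(t)$. Thus $Q:=\omega_1\sqrt L$ is admissible and $q\leq Q$. The modulus $\rho_1(u):=\sqrt u\,Q(1/u)$ is $o(\rho(u))$ as $u\to0$.

For integers $1\leq j\leq m\wedge L(N)$, we have $N^{1/j}\leq2N/j$ and $L(N^{1/j})\leq8L(N/j)/j$. Hence
\[
jQ(N^{1/j})\leq C\sqrt j\,Q(N/j)\leq C\sqrt m\,Q(N/m).
\]
Since also $Q(1)\sqrt{L(N/m)}\leq Q(N/m)$, we obtain
\begin{equation}\label{eq:psi}
\psi_{N,m}(Q)\leq C\sqrt N\,\rho_1(m/N).
\end{equation}

The kernel $h_k$ is a signed sum of $2^k$ conditional expectations of $h$, so $h_k^2\conv4^kY^2$. By Lemma~\ref{lem:conv}, $q_{|h_k||Z|^{i-1}}\leq CQ$. By \eqref{eq:prod}, $h_k$ then satisfies \eqref{eq:hyp}, at order $k$, with the admissible function $Q_k=CQL^{(k-i)/2}$. As $L(N)\leq N$, we have $\psi_{N,m}(Q_k)\leq CN^{(k-i)/2}\psi_{N,m}(Q)$. Theorem~\ref{thm:upper} and \eqref{eq:psi} provide variables $T_N$, bounded in $\mathbb L^2$, such that
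\[
N^{i/2-k}|U_{n_2}(h_k)-U_{n_1}(h_k)|\leq T_N\,\rho_1\Big(\frac{n_2-n_1}N\Big)
\]
for all $i\leq k\leq r$ and $0\leq n_1<n_2\leq N$.

The function $\rho_1(u)/u$ is non-increasing, and $\rho_1(u)\leq C\rho_1(u')$ for $u\leq u'$. These two facts let us insert the weights of \eqref{eq:hoeff} and interpolate linearly. We get $|\sigma_N(h)(t)-\sigma_N(h)(s)|\leq CT_N\rho_1(t-s)$ for all $s<t$. By the Arzel\`a--Ascoli theorem and $\rho_1=o(\rho)$, the functions which vanish at $0$ and have increments bounded by a fixed multiple of $\rho_1$ form a compact subset of $\mathcal H^o_\rho$. So $(\sigma_N(h))$ is tight, and (2) follows.

\emph{Necessity.} If $q\neq o(\theta)$, there are $\delta>0$ and pairs $s\geq t$, with $t\to\infty$, such that $q(t)\geq\delta\sqrt{L(t)}\,\omega(s)$. Let $g$ be the kernel \eqref{eq:kernel} of order $i$, and let $c_2\leq1$ be the constant of Theorem~\ref{thm:lower} for $\eps=1/2$. Put
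\[
j=\max\Big\{1,\Big\lfloor\frac{\ln s}{2\ln t}\Big\rfloor\Big\},\qquad N=\lceil js/c_2\rceil .
\]
For large $t$ we have $j\leq L(N)$, $c_2N^{1/j}\geq t$, $jL(t)\geq L(s)/4$ and $j/N\leq1/s$. Therefore
\[
j\,q(c_2N^{1/j})\geq\frac\delta2\sqrt{jL(s)}\,\omega(s)=\frac\delta2\sqrt{js}\,\rho(1/s)\geq c\sqrt N\rho(j/N).
\]
Apply Theorem~\ref{thm:lower} with $m=j$. With probability at least $1/2$, the sequence $N^{-i/2}U_n(g)$ has an increment of size at least $c\rho(j/N)$ over a window of length at most $j$ inside $[\lfloor N/2\rfloor,N]$.

Let $h(x_1,\dots,x_r)=\binom ri^{-1}\sum_{|I|=i}g(x_I)$. This kernel has rank $i$, satisfies $h^2\conv Y^2$, and equals $h_Y$ if $i=r$. In \eqref{eq:hoeff} only the term $k=i$ is present. The weight $w_i$ is bounded below on $[\lfloor N/2\rfloor,N]$ and varies by at most $j/N=o(\rho(j/N))$ over the window. Moreover $\max_{n\leq N}|N^{-i/2}U_n(g)|=O_\PP(1)$ by Doob's inequality. Hence, along these values of $N$,
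\[
\liminf\PP\Big\{\sup_{0<v-u\leq j/N}\frac{|\sigma_N(h)(v)-\sigma_N(h)(u)|}{\rho(v-u)}\geq c\Big\}\geq\frac12,\qquad j/N\to0 .
\]
On a compact subset of $\mathcal H^o_\rho$, this supremum tends to $0$ uniformly, by Dini's theorem. So $(\sigma_N(h))$ is not tight.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
Here $\theta$ is comparable with $L^\beta$. For $\xi\geq0$ and $\beta'>0$, the following three properties are equivalent: $q_\xi=o(L^{\beta'})$; $\E\exp(s\xi^{1/\beta'})<\infty$ for all $s>0$; and $\|\xi\|_n=o(n^{\beta'})$ as $n\to\infty$. By independence, $\|Y|Z|^{i-1}\|_n$ is comparable with $n^{(i-1)/2}\|Y\|_n$. So (1) holds if and only if $\|Y\|_n=o(n^{\beta-(i-1)/2})$. Since $Y$ is not almost surely zero, this forces $\beta>(i-1)/2$, and it is then equivalent to the moment condition in \eqref{eq:log}.
\end{proof}

\end{document}
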